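# Identifying the Lags of an ARCH Model: Sharp Detection Boundaries and a MinP Test That Attains Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple score tests can indicate which coefficients of an ARCH model are non-zero. Existing theory for this problem concerns coefficients of order $T^{-1/2}$, and it either imposes moment conditions or down-weights large observations. This paper determines the order of the smallest detectable coefficient, for every lag of every strictly stationary ARCH model. Suppose that $s\ge1$ lags are active, with greatest common divisor $d$, and that the squared process has tail index $\kappa$. We show that the score regressor of an inactive lag $i$ has tail exponent $\kappa+s/2$ if $d$ divides $i$, and $\kappa$ otherwise. An explicit logarithmic factor appears when the active lags are consecutive multiples of $d$. The information is finite exactly when this exponent exceeds two. Otherwise, coefficients of smaller order than $T^{-1/2}$ can be detected, and we give the exact order. We then construct an extended MinP test that controls the familywise error rate, asymptotically and uniformly on compact parameter sets, and attains all these boundaries. The test needs no knowledge of the active lags, the tail index or the innovation law, and it involves no numerical optimisation.

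## 1 Introduction

The score test of Engle (1982) tells us whether a series has ARCH effects, but not which lags carry them. Cavaliere, Lu, Rahbek and Yang (2021) address the second question with MinP score tests, which apply a stepdown procedure to one-sided scores computed under the global null. Their control of the familywise error rate (FWER) in ARCH models requires six moments and a sign condition on an unknown covariance matrix. Their simulations report FWERs of up to 14.7% at the nominal 5% level. Two questions remain. How small can a coefficient be and still be identified when other lags are present? And can a single test with FWER control reach that limit?

The difficulty is that the score of a zero coefficient involves a ratio that need not have a finite variance. Andrews (2001) and Francq and Zakoïan (2007, 2009) develop $T^{1/2}$ asymptotics on the boundary of the parameter space, and Cavaliere, Nielsen, Pedersen and Rahbek (2022) develop the bootstrap. For ARCH models, Francq and Zakoïan assume a sixth moment. They also show by example that the information matrix may fail to exist (Francq and Zakoïan, 2010, Ch. 8). Jiang, Li and Zhu (2020) remove the moment condition by self-weighting, and obtain tests with non-degenerate power against alternatives of order $T^{-1/2}$. These results do not say when the information is finite, or what can be detected when it is not.

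This paper answers both questions. We first find the tail of the ratio in question, including its logarithmic factor. The answer depends on the arithmetic of the set of active lags. If their greatest common divisor divides the lag under test, each active lag lowers the required moment by one: with $s$ active lags, the information is finite if and only if the process has a moment of order $\max(4-s,0)$. Otherwise a fourth moment is necessary and sufficient. The proof reduces the problem to counting minimum vertex cuts in a graph on the integers, and identifies these cuts through the equality case of a sumset inequality.

We then derive a detection boundary for each lag. No test is consistent at or below it, even with knowledge of all other parameters and of the innovation law. When the information is infinite, the boundary is of smaller order than $T^{-1/2}$. Heavy tails thus help identification, as they help estimation in linear autoregressions (Davis, Knight and Liu, 1992). By contrast, they slow the convergence of the sample autocorrelations that underlie the scores at the global null (Davis and Mikosch, 1998).

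Finally, we give one multiple test that controls the FWER and is consistent above every one of these boundaries. It adds to a MinP score test a second component based on order statistics. That component uses the inequality constraints to bound the nuisance coefficients, and it is valid in finite samples.

### Structure of the paper

Section 2 gives the model and assumptions. Section 3 derives the tail behaviour and the detection boundary. Section 4 presents the multiple test, Section 5 gives examples and Section 6 concludes. All proofs are in the appendix.

### Notation

Positive constants are denoted by $c$ and $C$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. Inequalities between vectors hold coordinate by coordinate. The vector of ones is $\mathbf 1$, the $i$th unit vector is $e_i$, and $\|\cdot\|_1$ is the sum of absolute values. We put $K=\{1,\dots,k\}$, where $k\ge2$ is fixed.

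## 2 Set up

We observe $\epsilon_{1-k},\dots,\epsilon_T$ from the model
$$
\epsilon_t=h_t^{1/2}u_t,\qquad h_t=\omega+\sum_{j=1}^k\gamma_j\epsilon_{t-j}^2 . \tag{2.1}
$$
Write $X_t=\epsilon_t^2$ and $\xi_t=u_t^2$. Let $w_t=(1,X_{t-1},\dots,X_{t-k})'$ and $\theta=(\omega,\gamma')'$, with coordinates indexed by $0,\dots,k$. Then $h_t=\theta'w_t$ and $X_t=h_t\xi_t$.

The parameter space $\Theta$ consists of all $\theta\in(0,\infty)\times[0,\infty)^k$ for which (2.1) has a strictly stationary solution. That solution is unique and ergodic, and is obtained by iterating (2.1) into the infinite past (Bougerol and Picard, 1992). The hypotheses of interest are
$$
\mathsf H_{0i}:\gamma_i=0\quad\text{vs}\quad \mathsf H_{1i}:\gamma_i>0,\qquad i\in K .
$$

**Assumption 1.** The $u_t$ are i.i.d. with $Eu_t^2=1$ and a positive, continuous density on $\mathbb R$. For some $p_0\in(4,\infty]$, $E|u_t|^p<\infty$ for all $0<p<p_0$, and $E|u_t|^{p_0}=\infty$ if $p_0<\infty$.

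**Assumption 2.** For all $y\ge0$, $\mathrm{KL}\{\mathcal L(u_t)\,\|\,\mathcal L((1+y)^{1/2}u_t)\}\le C\log^2(1+y)$, where KL is the Kullback–Leibler divergence.

*Remark 1.* Both assumptions hold for normal innovations and for standardised Student innovations with more than four degrees of freedom. Assumption 2 is used only for the lower bound in Theorem 3.2. No moment of $\epsilon_t$ is assumed.

We use the following known result, which rests on Kesten (1973); see Basrak, Davis and Mikosch (2002, Theorem 3.1 and Corollary 3.5). Under Assumption 1, if $\theta\in\Theta$ and $\gamma\ne0$, then $(X_t)$ is strongly mixing at a geometric rate, and there is $\kappa=\kappa(\theta)>0$ such that
$$
P(X_t>x)\asymp x^{-\kappa}\qquad(x\to\infty). \tag{2.2}
$$

Let $S=S(\theta)=\{j\in K:\gamma_j>0\}$ be the set of active lags. If $S\neq\emptyset$, put $s=|S|$, $d=\gcd S$ and $q=\max S$. We call $S$ *consecutive* if $S=\{d,2d,\dots,sd\}$. For $i\in K\setminus S$ define
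$$
(\kappa_i,m_i)=
\begin{cases}
(\kappa,\ 0) & \text{if } d\nmid i,\\
(\kappa+s/2,\ 0) & \text{if } d\mid i \text{ and } S \text{ is not consecutive},\\
(\kappa+s/2,\ i/d-s-1) & \text{if } d\mid i \text{ and } S \text{ is consecutive},
\end{cases} \tag{2.3}
$$
and let $\pi_i(x)=x^{-\kappa_i}(\log x)^{m_i}$. If $S=\emptyset$, we set $\kappa_i=\infty$.

## 3 Testing a single lag

### 3.1 Information

Observation $t$ contributes $(\xi_t-1)R_{ti}/2$ to the Gaussian score for $\gamma_i$, where
$$
R_{ti}=X_{t-i}/h_t
$$
is the score regressor. The information is therefore proportional to $ER_{ti}^2$. For an active lag, $R_{ti}\le1/\gamma_i$. Our first result describes the inactive lags.

**Theorem 3.1.** *Let Assumption 1 hold, $\theta\in\Theta$, $S\ne\emptyset$ and $i\notin S$.*

*(i) For all large $x$, $P(R_{ti}>x)\ge c\,\pi_i(x)$. If $E\xi_t^{\kappa_i}<\infty$, and in particular if $\kappa_i\le2$, then*
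$$
P(R_{ti}>x)\asymp x^{-\kappa_i}(\log x)^{m_i}.
$$

*(ii) $ER_{ti}^2<\infty$ if and only if $\kappa_i>2$. Equivalently, the condition is $E|\epsilon_t|^{\max(4-s,0)}<\infty$ when $d\mid i$, and $E\epsilon_t^4<\infty$ when $d\nmid i$.*

*Remark 2.* The ratio $R_{ti}$ is of order $x$ when a large value at time $t-i$ is not accompanied by a large $h_t$. If $d\nmid i$, the two belong to independent subsequences, so this has no extra cost. If $d\mid i$, small innovations must block every route from the past to time $t$. This takes $s$ of them, each with probability of order $x^{-1/2}$. The logarithm appears when there are several ways to place the $s$ blocks.

*Remark 3.* With four or more active lags and $d=1$, the information matrix is finite at every stationary parameter value, however heavy the tails of the process.

### 3.2 The detection boundary

For $i\notin S$ define
$$
r_{Ti}=
\begin{cases}
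T^{-1/2} & \text{if } \kappa_i>2,\\
\{T(\log T)^{m_i+1}\}^{-1/2} & \text{if } \kappa_i=2,\\
\{T(\log T)^{m_i}\}^{-1/\kappa_i} & \text{if } \kappa_i<2 .
\end{cases} \tag{3.1}
$$

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, $\theta\in\Theta$, $i\notin S$ and $\theta_T=\theta+a_Te_i$ with $a_T\ge0$. Let $\varphi_T$ be any tests with $\limsup_T E_\theta\varphi_T\le\alpha<1$.*

*(i) If $a_T=o(r_{Ti})$, then $\limsup_TE_{\theta_T}\varphi_T\le\alpha$.*

*(ii) If $a_T=O(r_{Ti})$, then $\limsup_TE_{\theta_T}\varphi_T<1$.*

The tests in Theorem 3.2 may depend on $\theta$ and on the innovation law. In particular, the theorem applies to the decision on $\mathsf H_{0i}$ of any procedure that controls the FWER. The next section shows that the bound is attained.

## 4 Multiple testing and model selection

Fix $0<\eta<\alpha<1$. Our test has two components, run at levels $\alpha-\eta$ and $\eta$.

### 4.1 The score component

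For a non-negative vector $b$ with $b_0>0$, let
$$
z_t(b)=\frac{w_t}{b'w_t},\qquad \mathcal J_T(b)=\sum_{t=1}^Tz_t(b)z_t(b)',\qquad U_T(b)=\mathcal J_T(b)^{-1}\sum_{t=1}^T z_t(b)\frac{X_t}{b'w_t}.
$$
Thus $U_T(b)$ is the result of one scoring step from $b$. Cavaliere et al. (2021) take this step from the global null. We take it from a pilot value kept slightly away from the boundary. Weighted least squares statistics for ARCH models go back to Bose and Mukherjee (2003) and Horváth and Liese (2004). The stepdown rule is that of Romano and Wolf (2005).

**Algorithm 1.**

1. Put $\hat b_j=\max\{U_{Tj}(\mathbf 1),T^{-1/20}\}$ for $j=0,\dots,k$, and $\hat\theta=U_T(\hat b)$.
2. With $\hat e_t=(X_t-\hat\theta'w_t)/\hat b'w_t$, compute
$$
\hat{\mathcal G}=\mathcal J_T(\hat b)^{-1}\Big\{\sum_t\hat e_t^2z_t(\hat b)z_t(\hat b)'\Big\}\mathcal J_T(\hat b)^{-1},\qquad \tilde t_i=\hat\theta_i/\hat{\mathcal G}_{ii}^{1/2}.
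$$
3. For $J\subseteq K$, let $\hat c(J)$ be the $1-(\alpha-\eta)$ quantile of $\max_{i\in J}Z_i$. Here $Z$ is centred normal, with covariance equal to the correlation matrix of $\hat{\mathcal G}$.
4. Start with $J=K$. Reject and remove every $i\in J$ with $\tilde t_i>\hat c(J)$. Repeat until nothing more is removed.

Since the marginal $p$-values are a common decreasing function of the $\tilde t_i$, this is a MinP procedure.

### 4.2 The order statistic component

When $\kappa_i<2$, the evidence on $\gamma_i$ is concentrated in a few observations. The following sets locate them. For a non-empty candidate set $S\subset K$, a lag $j\notin S$ and numbers $x,D>0$, define the *cell*
$$
\mathcal A(S,j,x,D)=\{w:\ x<w_j\le2x,\ \ w_l\le y_l\text{ for all }l\in K\setminus\{j\}\},
$$
where
$$
y_l=
\begin{cases}
1 & \text{if } l\in S \text{ or } l\not\equiv j \pmod d,\\
x^{1/2} & \text{if } S \text{ is consecutive},\ d\mid j,\ d\mid l \text{ and } q<l<j,\\
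x/D & \text{otherwise.}
\end{cases} \tag{4.1}
$$
We also use the cell $\mathcal A_0=\{w:1<w_l\le2\text{ for all }l\in K\}$. A *visit* to a cell is a time $t>T/2$ at which $w_t$ lies in the cell.

**Algorithm 2.**

1. Put $\hat\kappa=\log T/\log(2+\max_{1\le t\le T/2}X_t)$. For each non-empty $S\subset K$ and $i\notin S$, compute $(\hat\kappa_i,m_i)$ from (2.3) with $\hat\kappa$ in place of $\kappa$. Let $\hat x(S,i)$ be the largest power of two not exceeding $\{T(\log T)^{m_i}\}^{1/\hat\kappa_i}$.
2. For each such pair $(S,i)$ and all integers $n,m\ge0$, put $x=2^{-n}\hat x(S,i)$. List the cells $\mathcal A_0$, $\mathcal A(S,j,x,2^m)$ and $\mathcal A(S,j,x^{1/2},2^m)$, $j\notin S$, each with the size
$$
N=8\{\lceil\log(6k^22^k/\eta)\rceil+n+m\}.
$$
Call an entry of the list *filled* if its cell has at least $N$ visits by time $T$. Retain the first $N$ visits.
3. For $l=0,\dots,k$, take the $(3N/4)$th smallest value of $X_t/w_{tl}$ in each filled entry. Let $\bar\theta_l$ be the minimum of these values over the filled entries.
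4. Reject $\mathsf H_{0i}$ if, in some filled entry, at least $3N/4$ of the retained visits satisfy $X_t>\sum_{l\ne i}\bar\theta_lw_{tl}$.

Only entries with $N\le T$ can be filled, so the algorithm is finite.

**Proposition 1.** *Let the $u_t$ be i.i.d., non-zero almost surely and independent of the initial values, which are non-zero. For every $T\ge3$ and every $\theta\in(0,\infty)\times[0,\infty)^k$, stationary or not, Algorithm 2 has FWER at most $\eta$.*

*Remark 4.* The inequality constraints give $h_t\ge\theta_lw_{tl}$. Step 3 therefore bounds each coefficient from above, up to a common scale factor, without reference to the others. Exact sign arguments under feedback appear in Campbell and Dufour (1995). Hore, Soloff, Barber and Samworth (2025) use monotonicity to avoid estimating a nuisance function when testing conditional independence.

### 4.3 The extended MinP test

Let $\hat K$ be the set of lags rejected by Algorithm 1 or Algorithm 2.

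**Theorem 4.1.** *Let Assumption 1 hold.*

*(i) For every compact $\Theta_0\subset\Theta$,*
$$
\limsup_{T\to\infty}\ \sup_{\theta\in\Theta_0}P_\theta\{\hat K\not\subseteq S(\theta)\}\le\alpha .
$$

*(ii) Let $\theta\in\Theta$, $i\notin S(\theta)$ and $\theta_T=\theta+\delta_T$, where $\delta_T\ge0$, $\delta_T\to0$ and $\|\delta_T\|=O(\delta_{Ti})$. If $\delta_{Ti}/r_{Ti}\to\infty$, then $P_{\theta_T}(i\in\hat K)\to1$.*

*(iii) If $\kappa_i>2$ for all $i\notin S(\theta)$, then under $\theta$,*
$$
T^{1/2}(\hat\theta-\theta)=\{E(w_tw_t'/h_t^2)\}^{-1}\,T^{-1/2}\sum_{t=1}^T(\xi_t-1)w_t/h_t+o_p(1).
$$

*Remark 5.* Take $\delta_T=a_Te_i$ with $a_T\to0$. Under Assumptions 1 and 2, Theorems 3.2 and 4.1 show that a consistent level $\alpha$ test exists if and only if $a_T/r_{Ti}\to\infty$, and that our test is then consistent. Neither FWER control nor ignorance of the model costs even a logarithmic factor.

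*Remark 6.* Part (i) covers coefficients that approach zero at any rate. Part (iii) shows that Algorithm 1 uses the usual Gaussian scores asymptotically whenever the information is finite. At $\gamma=0$ the expansion is that of the statistic of Cavaliere et al. (2021). The only first-order cost there is the amount $\eta$ of level, which can be as small as desired.

The consequence for model selection is as follows.

**Theorem 4.2.** *Let Assumption 1 hold, $\theta\in\Theta$ and $J\subseteq K\setminus S(\theta)$. Let $\theta_T=\theta+\sum_{i\in J}a_{Ti}e_i$, where the $a_{Ti}>0$ tend to zero, are of the same order, and satisfy $a_{Ti}/r_{Ti}\to\infty$. Then*
$$
\liminf_{T\to\infty}P_{\theta_T}\{\hat K=S(\theta)\cup J\}\ge1-\alpha .
$$

## 5 Applications

### 5.1 Integrated ARCH models

If $\sum_j\gamma_j=1$, the model is strictly stationary and $\kappa=1$. The boundaries then depend only on the pattern of lags, as Table 1 illustrates.

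**Table 1.** Detection boundaries in integrated ARCH models.

| Active lags $S$ | Lag $i$ | $(\kappa_i,m_i)$ | $r_{Ti}$ |
|---|---|---|---|
| $\{2\}$ | 1 | $(1,0)$ | $T^{-1}$ |
| $\{2\}$ | 4 | $(3/2,0)$ | $T^{-2/3}$ |
| $\{1\}$ | 2 | $(3/2,0)$ | $T^{-2/3}$ |
| $\{1\}$ | 3 | $(3/2,1)$ | $(T\log T)^{-2/3}$ |
| $\{1,3\}$ | 4 | $(2,0)$ | $(T\log T)^{-1/2}$ |
| $\{1,2\}$ | 4 | $(2,1)$ | $(T\log^2T)^{-1/2}$ |
| $\{1,2,3\}$ | 4 | $(5/2,0)$ | $T^{-1/2}$ |

### 5.2 Models with one active lag

With a single active coefficient $\gamma_j$, the tail index solves $E(\gamma_j\xi_t)^\kappa=1$. Consider two of the Gaussian designs of Cavaliere et al. (2021). For $\gamma'=(0,0.6)$ we have $E(0.6\xi_t)^2=1.08>1$. Hence $\kappa<2$ and the first lag has infinite information. For $\gamma'=(0.95,0,\dots,0)$ we have $E(0.95\xi_t)^{3/2}>1$. Hence $\kappa<3/2$ and every inactive lag has infinite information. Both processes have a finite variance, yet the boundaries are polynomially smaller than $T^{-1/2}$.

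## 6 Conclusion

The order of the smallest detectable ARCH coefficient is determined by the tail index and by the arithmetic of the active lags. One extended MinP test attains this order for every lag of every stationary model, with asymptotic control of the FWER.

Our optimality results concern rates. The constants in Algorithm 2 were chosen to make the proofs simple, and we have not studied finite-sample power. We have also not treated models with an estimated conditional mean, or the detection of a coefficient that is of smaller order than other vanishing coefficients.

## APPENDIX: PROOFS

Assumption 1 is in force throughout, except in the proof of Proposition 1. All processes are built from the same innovations, and $\mathcal F_t$ is the history up to time $t$.

The vector $Y_t=(X_t,\dots,X_{t-k+1})'$ satisfies $Y_t=\Gamma_tY_{t-1}+(\omega\xi_t,0,\dots,0)'$, where $\Gamma_t$ is the companion matrix with first row $\xi_t\gamma'$. Put $\Phi_n=\Gamma_n\cdots\Gamma_1$. Iteration expresses the stationary solution $X_t(\theta)$ as a power series in $\theta$ with non-negative coefficients. Its derivative in the direction $\mathbf 1$ is
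$$
\dot X_t=\sum_{n\ge0}G_{t,n}\,\mathbf 1'w_{t-n},\qquad G_{t,n}=(\Gamma_t\cdots\Gamma_{t-n+1})_{11}\,\xi_{t-n}.
$$

If $S\ne\emptyset$, then $X_t$ and the $G_{t,n}$ depend only on the innovations at times congruent to $t$ modulo $d$. The $d$ subsequences of $(X_t)$ are therefore independent ARCH processes with active set $S/d$. We also use the elementary fact that every sufficiently large multiple of $d$ is a sum of elements of $S$.

**Lemma A.1.** *Let $\theta\in\Theta$, and let $p>0$ satisfy $EX_t^p<\infty$. There are $a_0>0$ and $\rho<1$ with the following properties. The point $\theta^+=\theta+a_0\mathbf 1$ lies in $\Theta$, the variable $X_t^+=X_t(\theta^+)$ has a finite $p$th moment, and $E\|\Phi_n(\vartheta)\|^p\le C\rho^n$ for all $0\le\vartheta\le\theta^+$. If $0\le\delta\le a\mathbf 1$ and $a\le a_0$, then*
$$
0\le X_t(\theta+\delta)-X_t\le\min\{(a/a_0)X_t^+,\ a\dot X_t+(a/a_0)^2X_t^+\}. \tag{A.1}
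$$

*Proof.* The vector $\Gamma_0\cdots\Gamma_{1-n}Y_{-n}$ is the remainder of the convergent series for $Y_0$. By dominated convergence, its $p$th moment tends to zero. Since $Y_{-n}$ has positive coordinates and is independent of the product, $E\|\Phi_n\|^p\to0$.

Hence $E\|\Phi_n\|^p<1$ for some $n$. This persists at $\theta^+$ for small $a_0$, because $X_t\ge\omega\xi_t$ gives $E\xi_t^p<\infty$. Submultiplicativity and monotonicity give the geometric bound. That bound shows that the series for $X_t^+$ converges and has a finite $p$th moment. Finally, (A.1) holds because $X_t(\theta+a\mathbf 1)$ is a power series in $a$ with non-negative coefficients. $\square$

**Lemma A.2.** *Let $S\neq\emptyset$. For all large $x$ and all $n$, the number of $t\in\{1,\dots,n\}$ with $X_t>x$ has mean of exact order $nx^{-\kappa}$ and variance at most $Cnx^{-\kappa}$. Consequently $\log\max_{1\le t\le n}X_t=\kappa^{-1}\log n+O_p(1)$.*

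*Proof.* The mean is given by (2.2). For $j\ge1$ we have $X_j\le\|\Phi_j\|\|Y_0\|+X_j^\circ$, where $X_j^\circ\le X_j$, and both $X_j^\circ$ and $\Phi_j$ are independent of $Y_0$. By (2.2) and Lemma A.1,
$$
P(X_0>x,X_j>x)\le Cx^{-\kappa}E\min(1,\|\Phi_j\|^\kappa)+Cx^{-2\kappa}\le Cx^{-\kappa}(\rho^j+x^{-\kappa}).
$$
Use this bound for the covariances with $j\le\log^2x$, and geometric mixing for the others. This gives the variance bound. The last claim follows from the union bound and Chebyshev's inequality. $\square$

**Lemma A.3.** *Fix $\theta\in\Theta$ with $S\ne\emptyset$, a lag $j\notin S$ and constants $M,D\ge1$.*

*(a) For all large $x$ and all $0\le\delta\le(M/x)\mathbf 1$, $\ P_{\theta+\delta}\{w_t\in\mathcal A(S,j,x,D)\}\ge c\,\pi_j(x)$.*

*(b) Let $x_T\to\infty$, $T\pi_j(x_T)\to\infty$ and $0\le\delta_T\le(M/x_T)\mathbf 1$. Under $\theta+\delta_T$, the number $V_T$ of visits to $\mathcal A(S,j,x_T,D)$ by time $T$ satisfies $T\pi_j(x_T)/V_T=O_p(1)$.*

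*Proof.* Write $\tilde X_t$, $\tilde h_t$ and $\tilde w_t$ for the process at $\theta+\delta$, and $X_t$ for the process at $\theta$. Congruences are modulo $d$. Put $a=M/x$ and apply Lemma A.1 with $p\in(\kappa/2,\kappa)$.

*Step 1: a starting event.* For $\Lambda\ge1$, let $B_t$ be the event that $\tilde X_t>x$ and that, for $t-k<r\le t$,
$$
\tilde X_r\le\Lambda x\ \text{ if } r\equiv t,\qquad \tilde X_r\le\Lambda\ \text{ if } r\not\equiv t .
$$
We claim that
$$
\lim_{\Lambda\to\infty}\ \limsup_{x\to\infty}\ \sup_\delta\ x^\kappa P(X_t>x,\ B_t^c)=0. \tag{A.2}
$$
For $r\equiv t$, (A.1) and Markov's inequality give $P(\tilde X_r>\Lambda x)\le C(\Lambda x)^{-\kappa}+Cx^{-2p}$.

For $r\not\equiv t$, choose $\lambda<1$ with $\lambda^{2p}>\rho$ and consider the events
$$
\begin{aligned}
E_1&=\{X_r>\Lambda/3,\ \text{or } G_{r,n}>\Lambda^{1/3}\lambda^{2n}\text{ for some }n\ge0\},\\
E_2&=\{X_{r-n}>\Lambda^{1/3}x\lambda^{-n}\text{ for some }n\ge0\},\\
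E_3&=\{(a/a_0)^2X_r^+>\Lambda/3\}.
\end{aligned}
$$
The event $E_1$ is independent of $X_t$, and $P(E_1)\to0$ as $\Lambda\to\infty$. Also $P(E_2)\le C\Lambda^{-\kappa/3}x^{-\kappa}$ and $P(E_3)\le Cx^{-2p}$. Outside these events, $a\dot X_r\le C\Lambda^{2/3}$, so (A.1) gives $\tilde X_r\le\Lambda$ when $\Lambda$ is large. This proves (A.2).

*Step 2: from the starting event to the cell.* Fix a large integer $L\equiv j$. We show that, on $B_{-L}$,
$$
P\{\tilde w_0\in\mathcal A(S,j,x,D)\mid\mathcal F_{-L}\}\ge c\,x^\kappa\pi_j(x), \tag{A.3}
$$
where constants may depend on $\Lambda$, $M$ and $D$. As long as the last $k$ values are $O(x)$, the perturbation $\delta$ adds only $O(1)$ to $\tilde h_r$.

First require $\xi_r\in[1,2]$ for $-L<r<-k$. This has a fixed positive probability. By induction, $\tilde X_r\le Cx$ for $r\equiv-j$ and $\tilde X_r\le C$ otherwise. Moreover $\tilde X_r\ge cx$ for those $r\equiv-j$ with $-2k\le r<-k$, because $r+L$ is a sum of elements of $S$.

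Next, for $l=k,k-1,\dots,1$ in turn, require $\tilde X_{-l}\in(v_l/2,v_l]$. The targets $v_l$ are as follows. Put $v_j=2x$. For the $m_j$ lags in the second line of (4.1), take powers of two in $[1,x^{1/2}]$ that increase strictly with $l$. For the other lags in $K$, take $v_l=y_l$. Also put $v_l=x$ for $l>k$ with $l\equiv j$. By Assumption 1, step $l$ has conditional probability at least $c(v_l/\tilde h_{-l})^{1/2}$, provided that $v_l\le C\tilde h_{-l}$.

If $l\not\equiv j$, then $v_l=1$ and $\tilde h_{-l}\asymp1$, so the step costs a constant. If $l\equiv j$, then
$$
\tilde h_{-l}\asymp\max_{n\in S}v_{l+n}\asymp v_{l+q},\qquad v_l\le Cv_{l+q}.
$$
Indeed, if $S$ is consecutive and $d\mid j$, these targets are non-decreasing up to constants. In the other cases $v_{l+q}\asymp x$. The product of the bounds telescopes:
$$
\prod_{l\le k,\ l\equiv j}(v_l/v_{l+q})^{1/2}\asymp\prod_{l\le q,\ l\equiv j}(v_l/x)^{1/2}\asymp
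\begin{cases}x^{-s/2}&\text{if } d\mid j,\\ 1&\text{if } d\nmid j.\end{cases}
$$
There are at least $c(\log x)^{m_j}$ choices of targets. They give disjoint events, each of which puts $\tilde w_0$ in the cell. This proves (A.3).

*Step 3: conclusion.* By (2.2) and (A.2), $P(B_t)\ge cx^{-\kappa}$ when $\Lambda$ is large. With (A.3), this gives (a).

For (b), write $x=x_T$ and fix $\varepsilon>0$. By Lemma A.2, with probability tending to one, at least $cTx^{-\kappa}$ times in $(T/2,T-L]$ have $X_t>x$. Choose $\Lambda$ large. By (A.2) and Markov's inequality, $B_t$ then occurs at $cTx^{-\kappa}/2$ or more of these times, with probability at least $1-\varepsilon$ for large $T$.

Select successively the times after $T/2$ at which $B_t$ occurs, keeping them at least $L$ apart. These are stopping times. By (A.3), each is followed $L$ periods later by a visit with conditional probability at least $cx^\kappa\pi_j(x)$. The outcome is known before the next selected time. The number of successes in the first $\lfloor cTx^{-\kappa}/(2L)\rfloor$ trials therefore stochastically dominates a binomial variable with mean of order $T\pi_j(x)\to\infty$. This proves (b). $\square$

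For the next lemma let $d=1$. A *path* is an increasing sequence of integers whose steps lie in $S$. Let $W=\{1-L,\dots,-1\}$, and let $W_0$ consist of the first $q$ points of $W$. For $v\in W_0$, call $\mathcal C\subseteq W$ a *cut* if every path from $v$ to $0$ meets $\mathcal C$, while some path from $v$ to $-i$ avoids $\mathcal C$. Paths include their endpoints.

**Lemma A.4.** *Let $d=1$ and $i\notin S$. If $L$ is large enough, then for each $v\in W_0$ every cut has at least $s$ elements, and at most $m_i+1$ cuts have exactly $s$ elements.*

*Proof.* Choose $F$ such that every integer at least $F$ is a sum of elements of $S$. Let $\mathcal C$ be a cut with $|\mathcal C|\le s$. For large $L$, there is an interval $I$ of $F+2q$ integers between $v$ and $-i$ that misses $\mathcal C$.

Let $\mathcal E$ be the set of integers from which $0$ can be reached by a path avoiding $\mathcal C$. Then $0\in\mathcal E$ and $v\notin\mathcal E$. Since some path from $v$ to $-i$ avoids $\mathcal C$, we also have $-i\notin\mathcal E\cup\mathcal C$.

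That path passes through one of the first $q$ points of $I$. If $\mathcal E$ had a point to the left of $I$, then one of the last $q$ points of $I$ would lie in $\mathcal E$. The two points are at least $F$ apart, so they are joined by a path inside $I$. This would give $v\in\mathcal E$, a contradiction. Hence $\mathcal E$ is finite.

Put $B=\{0\}\cup(-S)$. By the definition of $\mathcal E$, we have $\mathcal E+B\subseteq\mathcal E\cup\mathcal C$. Finite non-empty sets of integers satisfy $|\mathcal E+B|\ge|\mathcal E|+|B|-1$. If both sets have at least two elements, equality holds only for arithmetic progressions with the same difference (Tao and Vu, 2006, Sec. 5.1). Thus
$$
|\mathcal E|+|\mathcal C|\ge|\mathcal E+B|\ge|\mathcal E|+s .
$$
It follows that $|\mathcal C|=s$, that equality holds throughout, and that $\mathcal C=(\mathcal E+B)\setminus\mathcal E$.

If $S$ is not consecutive, this forces $\mathcal E=\{0\}$ and $\mathcal C=-S$. If $S=\{1,\dots,s\}$, it forces $\mathcal E=\{1-n,\dots,0\}$ and $\mathcal C=\{1-n-s,\dots,-n\}$ for some $n\ge1$. Since $-i\notin\mathcal E\cup\mathcal C$, we have $n\le i-s=m_i+1$. $\square$

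**Proof of Theorem 3.1.** On $\{w_t\in\mathcal A(S,i,x,1)\}$ we have $h_t\le\|\theta\|_1$, and so $R_{ti}>x/\|\theta\|_1$. Lemma A.3(a) with $\delta=0$ gives the lower bound in (i). That bound implies $ER_{ti}^2=\infty$ when $\kappa_i\le2$.

If $d\nmid i$, the remaining claims follow from $R_{ti}\le X_{t-i}/\omega$. If $d\mid i$, we pass to the subsequence containing $t$. We may then assume $d=1$ and $t=0$. Take $L$ as in Lemma A.4.

*Step 1: reduction to path lengths.* For $r\in W$, let $\ell_r=\lfloor\log_2\max(1,1/\xi_r)\rfloor$, and put $\ell_0=0$. Then
$$
2^{-\ell_r-1}\le\xi_r\le\max(1,\xi_r)\,2^{-\ell_r},\qquad r\in W .
$$
Let $\Pi=\prod_{r\in W}\max(1,\xi_r)$, and let $\mathcal H$ be the $\sigma$-field generated by the factors of $\Pi$. Given $\mathcal H$, the $\ell_r$ are independent. By Assumption 1,
$$
P(\ell_r\ge n\mid\mathcal H)\le C2^{-n/2}. \tag{A.4}
$$

Let $\operatorname{dist}_v(r)$ be the smallest sum of the $\ell$'s along a path from $v$ to $r$. For $v\in W_0$, let $\beta_v=\sum_{j:\,v-j\le-L}\gamma_jX_{v-j}$ be the contribution to $h_v$ from before $W$. Iterating (2.1) over $W$ gives
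$$
X_{-i}\le C\Pi\Big(1+\sum_{v\in W_0}\beta_v2^{-\operatorname{dist}_v(-i)}\Big),\qquad
h_0\ge c\Big(1+\sum_{v\in W_0}\beta_v2^{-\operatorname{dist}_v(0)}\Big).
$$
With $\Delta_v=\operatorname{dist}_v(0)-\operatorname{dist}_v(-i)$, it follows that
$$
R_{0i}\le C\Pi R^*,\qquad R^*=1+\sum_{v\in W_0}\min(\beta_v,2^{\Delta_v}). \tag{A.5}
$$

*Step 2: the tail of $\Delta_v$.* We use the level sets of the distance, as in the usual proof of the max-flow min-cut theorem by duality. Suppose $\Delta_v\ge n\ge1$. For each integer $z$ with $0\le z-\operatorname{dist}_v(-i)<n$, let
$$
\mathcal C_z=\{r\in W:\ \operatorname{dist}_v(r)-\ell_r\le z<\operatorname{dist}_v(r)\}.
$$
On any path from $v$ to $0$, the first point whose distance exceeds $z$ belongs to $\mathcal C_z$. A shortest path from $v$ to $-i$ avoids $\mathcal C_z$. Hence each $\mathcal C_z$ is a cut.

A point $r$ belongs to at most $\ell_r$ of these $n$ cuts. So there are non-negative integers $\mu_{\mathcal C}$, indexed by the cuts, such that
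$$
\sum_{\mathcal C}\mu_{\mathcal C}=n,\qquad \ell_r\ge\sum_{\mathcal C\ni r}\mu_{\mathcal C}\quad\text{for all }r\in W .
$$
A union bound over $\mu$, together with (A.4), gives
$$
P(\Delta_v\ge n\mid\mathcal H)\le C\sum_\mu2^{-\sum_{\mathcal C}\mu_{\mathcal C}|\mathcal C|/2}\le C\,2^{-sn/2}(n+1)^{m_i}.
$$
The last step uses Lemma A.4. After the factor $2^{-sn/2}$ is removed, the weights on cuts with more than $s$ elements contribute convergent geometric series. Given those weights, there are at most $(n+1)^{m_i}$ choices for the others.

*Step 3: conclusion.* The $\beta_v$ are independent of the innovations in $W$, and $P(\beta_v>y)\le Cy^{-\kappa}$. Therefore
$$
P(R^*>y\mid\mathcal H)\le Cy^{-\kappa_i}\{\log(2+y)\}^{m_i},\qquad y>0 .
$$
By (A.5), $P(R_{0i}>x)\le C\pi_i(x)E\Pi^{\kappa_i}$, which completes (i). If $\kappa_i>2$, then $E(R^{*2}\mid\mathcal H)\le C$, so $ER_{0i}^2\le CE\Pi^2<\infty$. The moment form of (ii) follows from (2.2). $\square$

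**Proof of Theorem 3.2.** By Lemma A.1, $Y_{-k}(\theta_T)\to Y_{-k}(\theta)$ almost surely. The conditional density of $(\epsilon_{1-k},\dots,\epsilon_0)$ given $Y_{-k}$ is continuous in the parameter and in $Y_{-k}$. By Scheffé's lemma, the law of the initial values converges in total variation. We may therefore replace $P_{\theta_T}$ by the law $P_T'$ that has the initial distribution of $P_\theta$ and the transitions of $P_{\theta_T}$.

By the chain rule and Assumption 2,
$$
\mathrm{KL}(P_\theta\,\|\,P_T')\le CT\,E_\theta\log^2(1+a_TR_{0i}).
$$
If $\kappa_i>2$, the expectation is $O(a_T^2)$. Otherwise, for small $a$,
$$
E\log^2(1+aR_{0i})\le2a^2\int_0^{1/a}xP(R_{0i}>x)\,dx+2\int_{1/a}^\infty\frac{\log(1+ax)}{x}P(R_{0i}>x)\,dx .
$$
By Theorem 3.1, this is $O\{a^2\log^{m_i+1}(1/a)\}$ if $\kappa_i=2$, and $O\{\pi_i(1/a)\}$ if $\kappa_i<2$.

In every case, the divergence is $o(1)$ when $a_T=o(r_{Ti})$ and $O(1)$ when $a_T=O(r_{Ti})$. Part (i) follows from Pinsker's inequality. Part (ii) follows from the data processing bound
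$$
\mathrm{KL}(P_\theta\,\|\,P_T')\ge(1-E_\theta\varphi_T)\log\frac1{1-E_{P_T'}\varphi_T}-\log2. \qquad\square
$$

**Proof of Proposition 1.** Condition on the first half of the sample, which fixes the list of cells. Whether $t$ is a visit is known at time $t-1$. Hence the values of $\xi_t$ at successive visits to a cell are i.i.d. with the law of $\xi_1$. If the visits run out, we extend this sequence by independent copies.

Let $\mu$ be a median of $\xi_1$. Call an entry *bad* if at least $3N/4$ of its first $N$ values are below $\mu$, or at least $3N/4$ are above $\mu$. By Hoeffding's inequality, this has probability at most $2e^{-N/8}$. There are at most $k^22^k$ entries for each $(n,m)$. The probability that some entry is bad is therefore at most
$$
\frac\eta3\sum_{n,m\ge0}e^{-n-m}<\eta .
$$

Suppose that no entry is bad. Since $X_t/w_{tl}\ge\theta_l\xi_t$, we have $\bar\theta_l\ge\mu\theta_l$ for every $l$. If $\gamma_i=0$, then $\sum_{l\ne i}\bar\theta_lw_{tl}\ge\mu h_t$, so the inequality in Step 4 implies $\xi_t>\mu$. Hence $\mathsf H_{0i}$ is not rejected. $\square$

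For the last lemma, let $\theta_T\to\theta\in\Theta$. Put $\phi=T^{1/20}$, $b_j=\max(\theta_{Tj},1/\phi)$, $z_t=z_t(b)$, $g_t=\theta_T'z_t$ and $\tau^2=\operatorname{Var}\xi_t$. Then $\|z_t\|\le C\phi$ and $0<g_t\le1$. With expectations under $\theta_T$, define the following matrices, which depend on $T$:
$$
\mathcal J=Ez_tz_t',\qquad\mathcal V=\tau^2Eg_t^2z_tz_t',\qquad\mathcal G=\mathcal J^{-1}\mathcal V\mathcal J^{-1}.
$$

**Lemma A.5.** *For large $T$, the eigenvalues of $\mathcal J$ and $\mathcal V$ lie in $[c,C\phi^2]$, and $\tau^2\mathcal J^{-1}-\mathcal G$ is positive semidefinite. Under $\theta_T$,*
$$
T^{1/2}(\hat\theta-\theta_T)=\mathcal J^{-1}T^{-1/2}\sum_t(\xi_t-1)g_tz_t+O_p(\phi^4T^{-1/2}). \tag{A.6}
$$
*Moreover, $\mathcal G^{-1/2}T^{1/2}(\hat\theta-\theta_T)\xrightarrow{d}N(0,I)$ and $\mathcal G^{-1/2}T\hat{\mathcal G}\mathcal G^{-1/2}\xrightarrow{p}I$.*

*Proof.* The upper bounds follow from those on $z_t$ and $g_t$. For the lower bounds, restrict the expectations to $w_t\in\mathcal A_0$. Then use $b\to\theta$, the almost sure convergence $w_t(\theta_T)\to w_t(\theta)$, and the positive density of $Y_t$. It follows that the eigenvalues of $\mathcal G$ lie in $[c\phi^{-4},C]$.

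The functions $z_tz_t'$ and $g_t^2z_tz_t'$ of $w_t$ are bounded by $C\phi^2$, with Lipschitz constants polynomial in $T$. Restart the recursion from zero $\lceil\log^2T\rceil$ periods before $t$. By Lemma A.1 with $p\le1$, the mean absolute change in these functions is smaller than any power of $1/T$. The restarted sequence is $O(\log^2T)$-dependent. By Chebyshev's inequality, the sample means of both functions therefore differ from their expectations by $O_p(\phi^2T^{-1/2}\log T)$.

The same argument with the bounded vectors $z_t(\mathbf 1)$ shows that $T\mathcal J_T(\mathbf 1)^{-1}=O_p(1)$. Also $\mathcal J_T(\mathbf 1)\{U_T(\mathbf 1)-\theta_T\}$ is a sum of martingale differences with bounded variances. Hence $\hat b-b=O_p(T^{-1/2})$. Uniformly in $t$,
$$
\hat b'w_t/b'w_t=1+(\hat b-b)'z_t=1+O_p(\phi T^{-1/2}).
$$
This gives $T^{-1}\mathcal J_T(\hat b)=\mathcal J+O_p(\phi^3T^{-1/2})$. Next,
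$$
T^{-1/2}\mathcal J_T(\hat b)(\hat\theta-\theta_T)=T^{-1/2}\sum_t(\xi_t-1)g_tz_t\{1+(\hat b-b)'z_t\}^{-2}.
$$
Expand the last factor. The leading term is $O_p(\phi)$. The linear term is a normalised martingale of order $O_p(\phi^2)$ multiplied by $\hat b-b$. The remainder is $O_p(\phi^3T^{-1/2})$. This proves (A.6). Its error remains $o_p(1)$ after multiplication by $\mathcal G^{-1/2}$.

The vectors $\zeta_t=(T\mathcal V)^{-1/2}g_tz_t$ are predictable. They satisfy $\|\zeta_t\|\le C\phi T^{-1/2}$, $\sum_tE\|\zeta_t\|^2=O(1)$ and $\tau^2\sum_t\zeta_t\zeta_t'\xrightarrow{p}I$. The martingale central limit theorem gives the normal limit. In particular, $\hat\theta-\theta_T=O_p(T^{-1/2})$.

Split $(\xi_t-1)^2-\tau^2$ into a bounded centred part and a part with arbitrarily small mean absolute value. This shows that $\sum_t(\xi_t-1)^2\zeta_t\zeta_t'\xrightarrow{p}I$. Also,
$$
T^{-1}\sum_t\hat e_t^2z_t(\hat b)z_t(\hat b)'=T^{-1}\sum_t(\xi_t-1)^2g_t^2z_tz_t'+O_p(\phi^3T^{-1/2}).
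$$
Finally, replacing $T^{-1}\mathcal J_T(\hat b)$ by $\mathcal J$ changes $T\hat{\mathcal G}$ by $O_p(\phi^5T^{-1/2})=o_p(\phi^{-4})$. The last claim follows. $\square$

**Proof of Theorem 4.1.** *Part (i).* By Proposition 1, it suffices to bound the limiting FWER of Algorithm 1 by $\alpha-\eta$. By compactness, we may take $\theta_T\to\theta\in\Theta_0$. We may also assume that the set $K_0\ne\emptyset$ of true hypotheses is fixed and that the correlation matrix of $\mathcal G$ converges.

Since $\hat c(J)$ increases with $J$, a false rejection implies $\max_{i\in K_0}\tilde t_i>\hat c(K_0)$. By Lemma A.5, $(\tilde t_i)_{i\in K_0}$ converges to a centred normal vector with unit variances, and its correlation matrix is consistently estimated. The maximum of such a vector has a continuous distribution function, even when the matrix is singular. The probability of the last event therefore tends to $\alpha-\eta$.

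*Part (iii).* With $\theta_T=\theta$, both $z_t$ and $g_tz_t$ are bounded by $w_t/h_t$ and converge to it. By Theorem 3.1(ii), or directly if $S=\emptyset$, they also converge in mean square. The claim follows from (A.6).

*Part (ii), case $\kappa_i>2$.* The critical values of Algorithm 1 are bounded by the Bonferroni constant. By Lemma A.5, $\tilde t_i\xrightarrow{p}\infty$ whenever
$$
T\theta_{Ti}^2/(\mathcal J^{-1})_{ii}\to\infty . \tag{A.7}
$$
Since $(\mathcal J^{-1})_{ii}\le C$, this holds whenever $T^{1/2}\theta_{Ti}\to\infty$.

*Part (ii), case $\kappa_i=2$.* By the preceding sentence and a subsequence argument, we may assume $\|\delta_T\|\le1/\phi$. Let $\mathcal I$ be the set of inactive lags congruent to $i$ modulo $d$. All of them have $\kappa_l=2$. Given $v\in\mathbb R^{k+1}$, choose $j\in\mathcal I$ to maximise $v_j^2(\log T)^{m_j}$.

Consider the cell $\mathcal A(S,j,x,2k)$ with $x\le\phi$. On this cell, $b'w\le C$. The lags $l$ in the third line of (4.1) belong to $\mathcal I$ and have $m_l\ge m_j$, so $|v_l|\le|v_j|$. Therefore $|v'w|\ge|v_j|x/2-C\|v\|x^{1/2}$. When $w_t$ is in the cell, this gives
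$$
(v'z_t)^2\ge cv_j^2x^2-C\|v\|^2x .
$$
The cells are disjoint as $x$ runs through the powers of two between a large constant and $\phi$. Summing over them with Lemma A.3(a),
$$
v'\mathcal Jv\ge cv_j^2(\log T)^{m_j+1}-C\|v\|^2\ge cv_i^2(\log T)^{m_i+1}-Cv'\mathcal Jv .
$$
Hence $(\mathcal J^{-1})_{ii}=\sup_{v\ne0}v_i^2/v'\mathcal Jv\le C(\log T)^{-m_i-1}$, and (A.7) holds.

*Part (ii), case $\kappa_i<2$.* We show that Algorithm 2 rejects $\mathsf H_{0i}$. Fix $\varepsilon>0$, and choose $Q$ with $P(\xi_t\notin[1/Q,Q])\le\varepsilon/4$. Put $H=2\|\theta\|_1+1$ and $M=2kHQ^2$. Let $x=x_T$ be the power of two with $M\le\delta_{Ti}x<2M$. Then $x\to\infty$, and $\|\delta_T\|_1\le M'/x$ for a constant $M'$. Fix $D=2^m\ge1+2M'$.

We use the following cells, at most $k+1$ in number, where $y_l$ refers to the first of them:

- $\mathcal A(S,i,x,D)$ and $\mathcal A_0$;
- $\mathcal A(S,l,x^{1/2},D)$ for each $l$ in the second line of (4.1), where $y_l=x^{1/2}$;
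- $\mathcal A(S,l,x,D)$ for each $l$ in the third line of (4.1), where $y_l=x/D$.

*Step 1: the cells are listed with small sizes.* Put $\nu_T=\delta_{Ti}/r_{Ti}\to\infty$ and
$$
n=\log_2\{\hat x(S,i)/x\}=\log_2\nu_T+\log_2\{\hat x(S,i)r_{Ti}\}+O(1).
$$
Along subsequences, there are two cases.

Suppose $\|\delta_T\|\le T^{-1/4}$. Apply (A.1) with $p$ close to $\kappa$. The perturbation changes $\max_tX_t$ by $O_p(T^{1/p-1/4})=o_p(T^{1/\kappa})$. By Lemma A.2, $\hat\kappa-\kappa=O_p(1/\log T)$. Hence $\log\{\hat x(S,i)r_{Ti}\}=O_p(1)$.

Suppose instead $\|\delta_T\|>T^{-1/4}$. Then $\nu_T\ge cT^{1/4}$. Since $X_t(\theta)\le X_t(\theta_T)\le X_t^+$, the quantity $\log\{\hat x(S,i)r_{Ti}\}$ is bounded below in probability and is $O_p(\log T)$.

In both cases, $n\ge0$ with probability tending to one, and $n=O_p(\log\nu_T)$. Our cells are therefore listed with a common size $N=O_p(\log\nu_T)$.

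*Step 2: the entries are filled.* We have
$$
T\pi_i(x)\asymp\nu_T^{\kappa_i}(\log x/\log T)^{m_i}\ge c\,\nu_T^{\kappa_i/2},
$$
since either $\nu_T\ge T^{1/4}$ or $\log x\asymp\log T$. For large $x$, $\pi_l(x^{1/2})\ge\pi_i(x)$ for the lags in the second line of (4.1), and $\pi_l(x)\ge\pi_i(x)$ for those in the third. By Lemma A.3(b), each cell other than $\mathcal A_0$ has at least $N$ visits with probability tending to one.

The cell $\mathcal A_0$ has at least $cT$ visits with probability tending to one. This follows from the ergodic theorem at $\theta$ and from (A.1). Since $N=O_p(\log T)$, that entry is filled too.

*Step 3: rejection.* By Markov's inequality, with probability at least $1-(k+1)\varepsilon-o(1)$, each of our entries has at least $3N/4$ retained visits with $\xi_t\in[1/Q,Q]$. Work on this event, with $T$ large.

On $\mathcal A_0$ and on $\mathcal A(S,l,x^{1/2},D)$ we have $h_t\le H$. On $\mathcal A(S,l,x,D)$ we have $h_t\le H+2M'\le HD$. Step 3 of Algorithm 2 therefore gives, from these three kinds of cell,
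$$
\bar\theta_l\le QH,\qquad\bar\theta_l\le QHx^{-1/2},\qquad\bar\theta_l\le QHD/x .
$$
The first bound holds for all $l=0,\dots,k$. Thus $\bar\theta_ly_l\le QH$ for every $l\ne i$, where $y_0=1$.

At every visit to $\mathcal A(S,i,x,D)$, it follows that $\sum_{l\ne i}\bar\theta_lw_{tl}\le kQH$. At $3N/4$ or more of the retained visits,
$$
X_t\ge\delta_{Ti}x/Q\ge M/Q=2kQH .
$$
Hence $\mathsf H_{0i}$ is rejected. Since $\varepsilon$ was arbitrary, the proof is complete. $\square$

**Proof of Theorem 4.2.** Each lag in $S(\theta)$ satisfies (A.7), and each lag in $J$ satisfies the conditions of Theorem 4.1(ii). Hence $\hat K\supseteq S(\theta)\cup J$ with probability tending to one. By Theorem 4.1(i), the reverse inclusion fails with limiting probability at most $\alpha$. $\square$

## References

Andrews, D.W.K. (2001). Testing when a parameter is on the boundary of the maintained hypothesis. *Econometrica* 69, 683–734.

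Basrak, B., Davis, R.A. and Mikosch, T. (2002). Regular variation of GARCH processes. *Stochastic Processes and their Applications* 99, 95–115.

Bose, A. and Mukherjee, K. (2003). Estimating the ARCH parameters by solving linear equations. *Journal of Time Series Analysis* 24, 127–136.

Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. *Journal of Econometrics* 52, 115–127.

Campbell, B. and Dufour, J.-M. (1995). Exact nonparametric orthogonality and random walk tests. *Review of Economics and Statistics* 77, 1–16.

Cavaliere, G., Lu, Z.-H., Rahbek, A. and Yang, Y. (2021). MinP score tests with an inequality constrained parameter space. arXiv:2107.06089.

Cavaliere, G., Nielsen, H.B., Pedersen, R.S. and Rahbek, A. (2022). Bootstrap inference on the boundary of the parameter space, with application to conditional volatility models. *Journal of Econometrics* 227, 241–263.

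Davis, R.A., Knight, K. and Liu, J. (1992). M-estimation for autoregressions with infinite variance. *Stochastic Processes and their Applications* 40, 145–180.

Davis, R.A. and Mikosch, T. (1998). The sample autocorrelations of heavy-tailed processes with applications to ARCH. *Annals of Statistics* 26, 2049–2080.

Engle, R.F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica* 50, 987–1007.

Francq, C. and Zakoïan, J.-M. (2007). Quasi-maximum likelihood estimation in GARCH processes when some coefficients are equal to zero. *Stochastic Processes and their Applications* 117, 1265–1284.

Francq, C. and Zakoïan, J.-M. (2009). Testing the nullity of GARCH coefficients: correction of the standard tests and relative efficiency comparisons. *Journal of the American Statistical Association* 104, 313–324.

Francq, C. and Zakoïan, J.-M. (2010). *GARCH Models: Structure, Statistical Inference and Financial Applications*. Wiley.

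Hore, R., Soloff, J.A., Barber, R.F. and Samworth, R.J. (2025). Testing conditional independence under isotonicity. arXiv:2501.06133.

Horváth, L. and Liese, F. (2004). $L_p$-estimators in ARCH models. *Journal of Statistical Planning and Inference* 119, 277–309.

Jiang, F., Li, D. and Zhu, K. (2020). Non-standard inference for augmented double autoregressive models with null volatility coefficients. *Journal of Econometrics* 215, 165–183.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Mathematica* 131, 207–248.

Romano, J.P. and Wolf, M. (2005). Exact and approximate stepdown methods for multiple hypothesis testing. *Journal of the American Statistical Association* 100, 94–108.

Tao, T. and Vu, V. (2006). *Additive Combinatorics*. Cambridge University Press.
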